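# SHARP GROWTH CONDITIONS FOR UNIFORMLY BOUNDED MINIMIZERS OF SCALAR MULTIPLE INTEGRALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integrals $\int f(x,u,\nabla u)\,dx$ of real-valued functions of $d\ge2$ variables. The integrand is convex in the gradient and satisfies $|z|^s+|\xi|^p-a\le f(x,z,\xi)\le a(1+|z|^r+|\xi|^q)$, where $1<p<\infty$, $p\le q\le\infty$ and $0<s<r<\infty$. We prove that minimizers with bounded boundary values are bounded independently of the domain, for all such integrands, if and only if
$$\frac1p-\frac1r\le\frac1d\qquad\text{and}\qquad\frac rs\Big(1-\frac1q\Big)\le\frac d{d-1}-\frac1p .$$
The same conditions are necessary and sufficient for all such integrands to have a bounded minimal solution on $R^d$. If the first condition holds, the second fails and $r>p$, we construct a continuous integrand which has no minimal solution at all.

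## Introduction

Variational problems on unbounded domains appear in the theory of economic growth (Gale [8], Leizarowitz [14]), in the theory of ground states of crystals (Aubry and Le Daeron [2]) and in its extension to multiple integrals (Moser [18]). The integral over the whole domain is in general infinite. Solutions are therefore obtained as limits of minimizers on large bounded domains, and one needs estimates which do not deteriorate as the domain grows.

For one independent variable such estimates were found by Zaslavski [22]. His integrands are coercive, convex in the derivative, uniformly continuous in a suitable sense and bounded on bounded sets, all uniformly in time. No relation between their upper and lower growth is required. He showed that approximate minimizers with bounded end values are bounded independently of the interval. He also showed that there is a bounded minimal solution whose cost on every interval is optimal up to a constant. These facts underlie the turnpike theory of nonconvex problems [23].

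We ask when the same is true for the functional
$$\int f(x,u(x),\nabla u(x))\,dx,\qquad x\in R^d,\quad d\ge2 .$$
As in [22], we assume no periodicity in $x$ and no convexity or monotonicity in $u$. Following [2, 18], a function on $R^d$ is called a minimal solution if it minimizes the integral on every bounded open set among the functions with the same boundary values.

Regularity theory bounds a minimizer in terms of its energy on a larger ball, or with constants which depend on the domain. For standard growth this goes back to Giaquinta and Giusti [10]. For integrands lying between $|\nabla u|^p$ and $|\nabla u|^q$, Hirsch and Schäffner [11] proved local boundedness under a doubling hypothesis when $1/p-1/q\le1/(d-1)$. This is optimal by examples of Giaquinta [9] and Marcellini [16]. See [5, 6, 7] for later developments. Such estimates do not prevent the energy of a large domain from concentrating near one point. Bounds which are independent of the domain are known under sign or monotonicity conditions (Keller [13], Osserman [20], Brezis [4]). A uniform distribution of energy is known for particular models (Alberti, Choksi and Otto [1]).

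Here we answer the question for real-valued functions and integrands which lie between $|u|^s+|\nabla u|^p$ and $|u|^r+|\nabla u|^q$, with $s<r$. Besides the expected Sobolev condition on $r$, a second condition is needed, and we find it exactly, including the case of equality. For example, let $d=2$ and $f=|\nabla u|^2+W(x,u)$, where
$$u^2-a\le W(x,u)\le a(1+|u|^r).$$
If $r\le6$, there is always a bounded minimal solution. For every $r>6$ there is a continuous $W$ for which no minimal solution exists. The obstruction is a tree of thin, high ridges. It collects a bounded gain from each unit cell of a large region and uses the total to raise the minimizer at one place.

Several ingredients come from earlier work. The use of the Sobolev inequality on well chosen hypersurfaces is taken from Bella and Schäffner [3] and from [11]. Our comparison functions have the blow-up profile of [13, 20]. The dyadic tree is the one used in the theory of irrigation networks by Xia [21] and by Maddalena, Solimini and Morel [15].

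The theorems are stated in Section 1. Section 2 constructs the comparison functions, and Section 3 contains the a priori bounds. The positive results are proved in Section 4 and the counterexamples are given in Section 5.

## 1. Statements of main results

Fix an integer $d\ge2$ and exponents
$$1<p<\infty,\qquad p\le q\le\infty,\qquad 0<s<r<\infty .$$
We put $1/\infty=0$, $t^\infty=0$ for $0\le t\le1$, and $t^\infty=\infty$ for $t>1$. For $a\ge1$ let $\mathfrak M(a)$ be the set of functions $f:R^d\times R\times R^d\to R$ which are measurable in the first variable, are continuous in the other two and satisfy the following assumptions:

(A) (i) $f(x,z,\cdot)$ is convex for all $x,z$;

(ii) $f(x,z,\xi)\le a(1+|z|^r+|\xi|^q)$;

(iii) $f(x,z,\xi)\ge|z|^s+|\xi|^p-a$.

Thus for $q=\infty$ no upper bound is imposed when $|\xi|>1$.

All cubes have edges parallel to the axes, and $tQ$ is the cube concentric with $Q$ whose side is $t$ times as long. We write $B_R$ for the ball of radius $R$ about the origin and $\operatorname{mes}$ for Lebesgue measure. Pointwise statements about Sobolev functions hold almost everywhere. For a bounded measurable set $D$ put
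$$I^f(D,u)=\int_Df(x,u,\nabla u)\,dx\in(-\infty,\infty].\tag{1.1}$$

Let $\Omega$ be a bounded open set and let $u\in W^{1,p}(\Omega)$ satisfy $I^f(\Omega,u)<\infty$. We call $u$ an *$(f)$-minimizer on $\Omega$* if $I^f(\Omega,u)\le I^f(\Omega,v)$ for all $v\in u+W_0^{1,p}(\Omega)$. We call it a *free $(f)$-minimizer* if this holds for all $v\in W^{1,p}(\Omega)$. We say that $|u|\le M$ on $\partial\Omega$ if $(|u|-M)_+\in W^{1,p}_0(\Omega)$. A function in $W^{1,p}_{loc}(R^d)$ is an *$(f)$-minimal solution* if it is an $(f)$-minimizer on every bounded open set.

Our two conditions are
$$\frac1p-\frac1r\le\frac1d,\tag{1.2}$$
$$\frac rs\Big(1-\frac1q\Big)\le\frac d{d-1}-\frac1p.\tag{1.3}$$

**Theorem 1.1.** *Assume (1.2) and (1.3). For each $a\ge1$ there is a number $S$ such that the following assertions hold for each $f\in\mathfrak M(a)$.*

*1. There exists a bounded $(f)$-minimal solution.*

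*2. Each bounded $(f)$-minimal solution $Z$ satisfies $|Z|\le S$.*

*3. For each bounded $(f)$-minimal solution $Z$, each cube $Q$ of side $R\ge1$ and each $v\in W^{1,p}(Q)$,*
$$I^f(Q,Z)\le I^f(Q,v)+SR^{d-1}.$$

Assertion 3 is the counterpart, in $d$ variables, of the property which defines the good functions of [14, 22].

**Theorem 1.2.** *Assume (1.2) and (1.3). For each $a\ge1$ and $M\ge0$ there is a number $S$ such that, for each $f\in\mathfrak M(a)$, the bound $|u|\le S$ holds in each of the following cases:*

*(i) $u$ is an $(f)$-minimizer on a bounded open set $\Omega$, and $|u|\le M$ on $\partial\Omega$;*

*(ii) $u$ is a free $(f)$-minimizer on a cube;*

*(iii) $p>d$, $\Omega$ is a bounded open set, $u\in W^{1,p}(\Omega)$, $|u|\le M$ on $\partial\Omega$, $I^f(\Omega,u)<\infty$, and $I^f(\Omega,u)\le I^f(\Omega,v)+M$ for all $v\in u+W^{1,p}_0(\Omega)$.*

Assumption (Ai) is not used in the proof of Theorem 1.2. The next theorem shows that both conditions are necessary for Assertion 1 of Theorem 1.1 and for case (i) of Theorem 1.2.

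**Theorem 1.3.** *1. Assume that (1.2) holds and (1.3) fails. Then there exist $a$ and a continuous $f\in\mathfrak M(a)$ with the following properties.*

*(i) If $u_R\in W_0^{1,p}(B_R)$ are $(f)$-minimizers on $B_R$, then $\int_{[0,1]^d}|u_R|^s\,dx\to\infty$ as $R\to\infty$.*

*(ii) No $(f)$-minimal solution is bounded from below. If $r>p$, there is no $(f)$-minimal solution at all.*

*(iii) If $q=p$, then $f$ has the form $|\xi|^p+W(x,z)$.*

*2. Assume that (1.2) fails. Then there exist $a$ and a continuous $f\in\mathfrak M(a)$ which has no bounded minimal solution and has an unbounded minimizer in $W^{1,p}_0(B_2)$.*

As $r/s\to1$, condition (1.3) becomes the condition $1/p-1/q\le1/(d-1)$ of [11]. As $p,q\to\infty$ it becomes $s/r\ge1-1/d$, and $1-1/d$ is the critical exponent of irrigation networks [15, 21]. For $d=1$ both conditions are formally void, in agreement with [22].

For semilinear problems our method also applies to vector-valued functions, with the same definitions.

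**Theorem 1.4.** *Let $p=q=2$ and $(d-2)r\le2d$. Consider the integrands $|\xi|^2+W(x,z)$, where $W:R^d\times R^n\to R$ is measurable in $x$, continuous in $z$, and satisfies $|z|^s-a\le W(x,z)\le a(1+|z|^r)$.*

*If $r/s\le(d+1)/(d-1)$, then case (i) of Theorem 1.2 holds for $R^n$-valued minimizers, and each such integrand has a bounded minimal solution. If $r/s>(d+1)/(d-1)$, $r>2$ and $n=1$, then for some $a$ and some continuous $W$ there is no minimal solution.*

## 2. Preliminary results

In Sections 2–4 we assume (1.2) and (1.3). Unless stated otherwise, $C$ denotes constants which depend only on $d$ and the exponents.

If $s$ is decreased, then (Aiii) remains true with $a+1$ in place of $a$. We may therefore assume that equality holds in (1.3). Set
$$\theta=\frac1p-\frac1{d-1},\qquad\beta=1-s\theta.\tag{2.1}$$
The equality reads $r(1-1/q)=s(1-\theta)$. Together with $s<r$ and (1.2) it gives
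$$\theta<1/q,\qquad\beta=1+r(1-1/q)-s>0.\tag{2.2}$$

**Proposition 2.1.** *Let $\Sigma$ be a $(d-1)$-dimensional cube. Let $v\in W^{1,p}(\Sigma)$ be nonnegative and vanish on at least half of $\Sigma$, and let $e=\int_\Sigma(v^s+|\nabla v|^p)$. Then*
$$\int_\Sigma v^{s+q\beta}\le Ce^{1+q/(d-1)}\ \text{ if }q<\infty,\qquad v^\beta\le Ce^{1/(d-1)}\ \text{ if }q=\infty .$$

*Proof.* If $q<\infty$, put $\sigma=s+q\beta=q+s(1-q\theta)$ and $\alpha=q/\sigma$. If $q=\infty$, put $\sigma=\infty$ and $\alpha=1/\beta$. By (2.2) we have $\sigma>1$ and $0<\alpha<1$. In both cases $1/\sigma=\alpha\theta+(1-\alpha)/s$. Hence
$$\|v\|_\sigma\le C\|\nabla v\|_p^\alpha\|v\|_s^{1-\alpha}.$$
For $s\ge1$ and a unit cube this is the Gagliardo–Nirenberg inequality [19] combined with the Poincaré inequality. For $s<1$ it follows from the case $s=1$ by interpolating $\|v\|_1$ between $\|v\|_s$ and $\|v\|_\sigma$. The inequality is invariant under dilations, so $C$ does not depend on $\Sigma$. It remains to note that $\alpha/p+(1-\alpha)/s=1/\sigma+\alpha/(d-1)$. ∎

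A function $\phi:R^d\to[0,\infty]$ is called a *barrier* if $\phi=\infty$ outside a bounded set and $\min\{\phi,N\}$ is Lipschitz for each $N$. Maxima and minima of finitely many barriers are barriers.

Let $u\in W^{1,p}_{loc}(R^d)$ be nonnegative. For a measurable set $D$, a level $k\ge0$ and a barrier $\phi$ put
$$E_k(D)=\int_{D\cap\{u>k\}}(u^s+|\nabla u|^p)\,dx,\qquad c(\phi,D)=\int_{D\cap\{0<\phi<u\}}(1+\phi^r+|\nabla\phi|^q)\,dx,$$
and write $c(\phi)=c(\phi,R^d)$. By (1.2) and the Sobolev embedding, $E_k(D)$ is finite for bounded $D$. For $A\ge1$ and $\mu\ge0$ we write $u\in\mathcal B(A,\mu)$ if
$$E_0(\{\phi<u\})\le A\operatorname{mes}\{\phi=0\}+Ac(\phi)+\mu\quad\text{for each barrier }\phi.\tag{2.3}$$

**Proposition 2.2.** *For each $a\ge1$ and $M\ge0$ there is $A$ such that the following holds for each $f\in\mathfrak M(a)$.*

*1. In cases (i) and (iii) of Theorem 1.2 the function $(u-M)_+$, extended by zero, belongs to $\mathcal B(A,0)$ and to $\mathcal B(A,M)$ respectively.*

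*2. In case (ii) the function $u_+$, extended to $R^d$ by reflections in the faces of the cube, belongs to $\mathcal B(A,0)$.*

*3. If $u$ is an $(f)$-minimal solution, then $u_+\in\mathcal B(A,0)$.*

*Proof.* Consider Assertion 1. Let $w=(u-M)_+$, let $\phi$ be a barrier, and put $D=\{\phi<w\}$. We may assume that the number $c(\phi)$, computed for $w$, is finite. Then $|\nabla\phi|^p$ is integrable over $D$. Replacing $\phi$ by $\min\{\phi,N\}$ and letting $N\to\infty$, we see that $(w-\phi)_+\in W^{1,p}$, with gradient $(\nabla w-\nabla\phi)1_D$. This function lies between $0$ and $w$, so it belongs to $W^{1,p}_0(\Omega)$.

The competitor $u-(w-\phi)_+$ equals $M+\phi$ on $D$ and equals $u$ elsewhere. By (Aii) and (Aiii),
$$\int_D(w^s+|\nabla w|^p-a)\le a\int_D\big(1+(M+\phi)^r+|\nabla\phi|^q\big)+\mu,$$
where $\mu=0$ in case (i) and $\mu=M$ in case (iii). This gives (2.3).

The same computation with $M=0$ proves Assertion 3. For Assertion 2 we make it on each reflected copy of the cube, where there is no boundary condition, and add the results. ∎

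The next proposition constructs a cheap barrier. It rises only across hypersurfaces on which $u$ has little energy.

**Proposition 2.3.** *There is a constant $C_1$ with the following property. Let $u\in W^{1,p}_{loc}(R^d)$ be nonnegative. Let $Q\subset Q'$ be concentric cubes whose sides differ by $2\delta$, and let $G\subset Q'$ be a finite union of nonoverlapping cubes with sides at least $\delta$. Let $1\le h<k$, and let $e,\Lambda>0$ satisfy*
$$\frac{4dE_h(G)}\delta\le e\le\frac{h^s\delta^{d-1}}2,\qquad\Lambda_0:=C_1\Big(\frac k{k-h}\Big)^{s+\beta}e^{1/(d-1)}\le\Lambda\le\frac{(r-s)k^{r-s}\delta}4.\tag{2.4}$$
*Then there is a barrier $\phi\ge k$, infinite outside $Q'$, such that $\{\phi=k\}$ is a cube containing $Q$ and*
$$c(\phi,G\cap\{\phi>k\})\le C\Lambda\Big[\frac1\delta\int_{G\cap\{u>k\}}u^s\,dx+e\Big(\frac{\Lambda_0}\Lambda\Big)^q\Big]\le 2C\Lambda e.\tag{2.5}$$

*Proof.* Let $Q$ be centred at the origin and have side $2\rho_0$. Write $\|x\|=\max_i|x_i|$. For almost every $\rho$, each of the $2d$ hyperplanes $H=\{x_i=\pm\rho\}$ contains no face of a cube of $G$, and the restriction of $u$ to $H$ belongs to $W^{1,p}_{loc}$ and has as gradient the tangential part of $\nabla u$. Call such a number $\rho\in(\rho_0,\rho_0+\delta)$ *regular* if, for all these hyperplanes,
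$$\int_{H\cap G\cap\{u>h\}}(u^s+|\nabla u|^p)\le e .$$
By Fubini's theorem and (2.4), the regular numbers form a set of measure at least $\delta/2$.

Let $\rho$ be regular. The set $H\cap G$ is a union of $(d-1)$-dimensional cubes with sides at least $\delta$. The function $v=(u-h)_+$ vanishes on at least half of each of them, because $e/h^s\le\delta^{d-1}/2$. Moreover $u\le kv/(k-h)$ where $u>k$. By Proposition 2.1, for a suitable $C_1$,
$$\int_{H\cap G\cap\{u>k\}}u^{s+q\beta}\le e\Lambda_0^q\ \ (q<\infty),\qquad u^\beta\le\Lambda_0\text{ on }H\cap G\cap\{u>k\}\ \ (q=\infty).\tag{2.6}$$

Let $g(\rho)$ be the measure of the set of regular numbers less than $\rho$. Put
$$\Phi(\tau)=\Big(\frac\Lambda{(r-s)\tau}\Big)^{1/(r-s)}\ \text{ for }\tau>0,\qquad\Phi(\tau)=\infty\ \text{ for }\tau\le0 .$$
Then $|\Phi'|=\Phi^{1+r-s}/\Lambda$, and $\Phi(\delta/4)\le k$ by (2.4). For $\lambda\in(\delta/4,\delta/2)$ define
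$$\phi_\lambda(x)=\max\{k,\Phi(\lambda-g(\|x\|))\}.$$
This is a barrier which is infinite outside $Q'$ and equals $k$ exactly on a cube containing $Q$. Where $k<\phi_\lambda<\infty$, we have $|\nabla\phi_\lambda|=\phi_\lambda^{1+r-s}/\Lambda$ if $\|x\|$ is regular, and $\nabla\phi_\lambda=0$ otherwise.

Fix $x\in G$ with $u(x)>k$, and integrate over those $\lambda$ for which $k<\phi_\lambda(x)<u(x)$. The substitution $z=\phi_\lambda(x)$ gives $|d\lambda|=\Lambda z^{s-r-1}dz$. Therefore
$$\int(1+\phi_\lambda^r)\,d\lambda\le\frac{2\Lambda}su(x)^s .$$
If $q<\infty$ and $\|x\|$ is regular, then also
$$\int|\nabla\phi_\lambda|^q\,d\lambda\le\Lambda^{1-q}\int_0^{u(x)}z^{(q-1)(1+r-s)}dz\le\Lambda^{1-q}u(x)^{s+q\beta},$$
since $1+(q-1)(1+r-s)=s+q\beta$ by (2.2). If $q=\infty$, then $1+r-s=\beta$, and (2.6) gives $|\nabla\phi_\lambda|\le1$. In that case the gradient term vanishes.

Integrate over $x\in G$ and use (2.6). We find that the mean of $c(\phi_\lambda,G\cap\{\phi_\lambda>k\})$ over $\lambda$ satisfies (2.5). Hence (2.5) holds for some $\lambda$. ∎

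**Corollary 2.1.** *There is a constant $b_0\ge1$ with the following property. Let $b\ge b_0$, let $Q$ be a cube of side $R\ge4b$, and let $G$ be the union of some of the $3^d$ cubes of side $R$ which form $3Q$. Assume that $E_b(G)\le\eta R^d$, where $0<\eta\le3^d$. Then there is a barrier $\phi$ which vanishes on $Q$, is infinite outside $3Q$ and satisfies*
$$c(\phi,G)\le C\eta^{d/(d-1)}R^d+Cb^{r+1}R^{d-1}.\tag{2.7}$$

*Proof.* Apply Proposition 2.3 to the cubes $2Q\subset3Q$, with
$$\delta=R/2,\quad h=b,\quad k=2b,\quad e=8d\eta R^{d-1},\quad\Lambda=\Lambda_0 .$$
Then $\Lambda\le C\eta^{1/(d-1)}R$, and (2.4) holds if $b_0$ is large. On the cube $P=\{\phi=2b\}$ redefine $\phi(x)=(2b-\operatorname{dist}(x,\partial P))_+$. The new barrier vanishes on $Q$. The part of $G$ outside $P$ contributes the first term of (2.7), and $P$ contributes the second. ∎

## 3. A priori bounds

In this section we fix $A\ge1$ and $\mu\ge0$, where $\mu=0$ if $p\le d$. The constants $C$ may also depend on $A$.

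**Proposition 3.1.** *For each $N\ge1$ there is a number $k(N)$ with the following property. If $u\in\mathcal B(A,\mu)$, $Q$ is a unit cube and $E_0(3Q)\le N$, then $u\le k(N)$ on $Q$.*

*Proof.* The function $(u-(2N)^{1/s})_+$ vanishes on at least half of $3Q$. If $p>d$, the assertion follows from Morrey's inequality.

Let $p\le d$, so that $\mu=0$. Choose a finite $\bar r\ge r$ such that $\bar r>p$ and $1/p-1/\bar r\le1/d$. By the Sobolev–Poincaré inequality, $\int_{3Q}u^r\le N'$, where $N'$ depends only on $N$.

We first find a level above which the energy is small. Let $\epsilon>0$. Apply Proposition 2.3 to $2Q\subset3Q=G$, with $h=k/2$ and $e=8dN$. Then $\Lambda_0$ depends only on $N$. Since $q>1$, we can fix $\Lambda\ge\Lambda_0$ such that $\Lambda e(\Lambda_0/\Lambda)^q\le\epsilon$. There is $k'=k'(N,\epsilon)\ge2$ such that, for $k\ge k'$, conditions (2.4) hold and $\Lambda k^{s-r}N'\le\epsilon$. For these $k$, (2.3) and (2.5) give
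$$E_k(2Q)\le Ck^r\operatorname{mes}(3Q\cap\{u>k\})+C\epsilon .$$
We have $\int_0^\infty k^{r-1}\operatorname{mes}(3Q\cap\{u>k\})\,dk\le N'/r$. Hence there is $k\in[k',k'\exp(N'/(r\epsilon))]$ for which
$$E_k(2Q)\le C\epsilon.\tag{3.1}$$

Now we use De Giorgi's iteration. Put
$$k_j=(2-2^{-j})k,\qquad Q_j=(1+2^{-j})Q,\qquad Y_j=E_{k_j}(Q_j).$$
We may assume that all $Y_j$ are positive. If $Y_j\le1/2$, then $(u-k_j)_+$ vanishes on at least half of $Q_j$. By the Sobolev–Poincaré inequality,
$$k_{j+1}^r\operatorname{mes}(Q_j\cap\{u>k_{j+1}\})\le C2^{j\bar r}k^{r-\bar r}Y_j^{\bar r/p}\le C2^{j\bar r}Y_j^{\bar r/p}.$$
Apply Proposition 2.3 to $Q_{j+1}\subset Q_j=G$ and the levels $k_j<k_{j+1}$. Here we take $\delta=2^{-j-2}$, $e=4dY_j/\delta$ and $\Lambda=\Lambda_0\le C^{j+1}Y_j^{1/(d-1)}$. There are constants $K\ge2$ and $\alpha\in(0,1]$, independent of $N$ and $\epsilon$, such that the inequality $Y_j\le K^{-j-1}$ implies (2.4) and then, by (2.3) and (2.5),
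$$Y_{j+1}\le K^{j+1}Y_j^{1+\alpha}.$$
Choose $\epsilon$ in (3.1) so small that $Y_0^\alpha\le K^{-1-1/\alpha}$. By induction $Y_j\le Y_0K^{-j/\alpha}$ for all $j$. Thus $E_{2k}(Q)=0$, and $u\le2k$ on $Q$. ∎

**Proposition 3.2.** *There is a number $S$ such that each bounded $u\in\mathcal B(A,\mu)$ satisfies $u\le S$.*

The estimate (2.7) allows us to pass from one scale to the next only when $\eta$ is small, and the mean energy of $u$ need not be small. We shall show that the mean energy above a fixed high level is small, by surrounding the places where it lies with barriers of bounded size.

*Proof.* Let $\epsilon\in(0,1)$. It will be fixed in Step 3, and the constants $C,C_2,C_3$ do not depend on it. Take an integer $m\ge1/\epsilon$. Starting from the constant $b_0$ of Corollary 2.1, define integers $\rho_j$ and levels $b_j$ so that
$$\rho_j\ge4b_j^{r+1},\qquad b_{j+1}=\max\{b_j,\,k(\rho_j^d/\epsilon)\},\qquad j=0,\dots,m-1 .$$
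Let $R_0$ be a large number, independent of $u$, such that $R_0\ge2\max_j\rho_j$, $R_0\ge8b_m$ and $\epsilon R_0^d\ge\mu$.

Let $u\in\mathcal B(A,\mu)$ be bounded. Call $R$ *admissible* if each cube $Q$ of side $R$ has a barrier $\phi_Q$ which vanishes on $Q$, is infinite outside $3Q$ and satisfies $c(\phi_Q)\le\epsilon R^d$. Corollary 2.1, with $b\ge\sup u$ and small $\eta$, shows that all sufficiently large $R$ are admissible. Assume that $R\ge R_0$ is admissible. We will show that $R/2$ is admissible.

*Step 1.* Applying (2.3) to $\phi_Q$, we get
$$E_0(Q)\le C_2R^d\quad\text{for each cube }Q\text{ of side }R.\tag{3.2}$$

*Step 2.* We claim that
$$E_{b_m}(Q)\le C_3\epsilon R^d\quad\text{for each cube }Q\text{ of side }R.\tag{3.3}$$
Fix $Q$. By (3.2), $E_0(5Q)\le5^dC_2R^d$. Hence there is $j<m$ for which
$$E_{b_j}(5Q)-E_{b_{j+1}}(5Q)\le5^dC_2\epsilon R^d.\tag{3.4}$$
Divide $R^d$ into cubic cells of side $\rho=\rho_j$. Call a cell $P$ *light* if
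$$E_0(3P)\le\rho^d/\epsilon\qquad\text{and}\qquad E_{b_j}(P)-E_{b_{j+1}}(P)\le\rho^d,$$
and *heavy* otherwise. By Proposition 3.1, on a light cell $P$ we have
$$u\le b_{j+1},\qquad\text{and therefore}\qquad E_{b_j}(P)\le\rho^d.\tag{3.5}$$
Let $\mathcal H$ be the set of heavy cells which meet $3Q$. For these cells $3P\subset5Q$, and the cubes $3P$ overlap at most $3^d$ times. It follows from (3.2) and (3.4) that
$$\rho^d\operatorname{Card}\mathcal H\le C\epsilon R^d.\tag{3.6}$$

For $P\in\mathcal H$ let $G_P$ be the union of the light cells in $3P$. By (3.5) and Corollary 2.1 with $b=b_j$ and $\eta=3^d$, there is a barrier $\psi_P$ which vanishes on $P$, is infinite outside $3P$ and satisfies $c(\psi_P,G_P)\le C\rho^d$. Put
$$\psi=\min_{P\in\mathcal H}\psi_P,\qquad\phi=\max\{\psi,\phi_Q\},$$
where $\psi=\infty$ if $\mathcal H$ is empty.

By (3.5) the set $Q\cap\{u>b_m\}$ is covered by the cells of $\mathcal H$, so $\phi=0$ on it. By (3.6), $\operatorname{mes}\{\phi=0\}\le C\epsilon R^d$.

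The set $\{0<\phi<u\}$ lies in $3Q$. At almost every point of it, $(\phi,\nabla\phi)$ coincides either with $(\phi_Q,\nabla\phi_Q)$, or with $(\psi_P,\nabla\psi_P)$ for some $P$ with $\psi_P=\psi>0$. In the second case the point lies in $G_P$, because $\psi$ vanishes on every heavy cell which meets $3Q$. Therefore
$$c(\phi)\le c(\phi_Q)+\sum_{P\in\mathcal H}c(\psi_P,G_P)\le C\epsilon R^d.$$
Now (3.3) follows from (2.3).

*Step 3.* Let $Q'$ be a cube of side $R'=R/2$. The cube $3Q'$ is covered by $2^d$ cubes of side $R$. By (3.3), $E_{b_m}(3Q')\le\eta R'^d$ with $\eta=4^dC_3\epsilon$. If $\eta\le1$, Corollary 2.1 gives a barrier $\phi_{Q'}$ with
$$c(\phi_{Q'})\le\big(C\epsilon^{d/(d-1)}+Cb_m^{r+1}/R_0\big)R'^d.$$
First fix $\epsilon$ so small that $\eta\le1$ and $C\epsilon^{1/(d-1)}\le1/2$. This determines $b_m$. Then take $R_0$ so large that $Cb_m^{r+1}/R_0\le\epsilon/2$. With this choice $R/2$ is admissible.

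Starting from $2^lR_0$ with large $l$ and halving $l$ times, we conclude that $R_0$ is admissible. By (3.2) and Proposition 3.1, $u\le k(C_2R_0^d)$ on $R^d$. ∎

## 4. Proof of Theorems 1.1, 1.2 and 1.4

The integrand $f(x,-z,-\xi)$ belongs to $\mathfrak M(a)$ together with $f$. It is therefore enough to prove bounds from above.

*Proof of Theorem 1.2.* Consider the function given by Proposition 2.2. It has compact support in cases (i) and (iii), and it is periodic in case (ii). Hence its energies on cubes of side $3$ are bounded. By Proposition 3.1 it is a bounded function. Proposition 3.2 now gives a bound which depends only on $a$, $M$, $d$ and the exponents. ∎

We shall use the lower semicontinuity theorem of Ioffe [12]: if $u_j\to u$ in $L^1(D)$ and $\nabla u_j\to\nabla u$ weakly in $L^1(D)$, then $I^f(D,u)\le\liminf I^f(D,u_j)$ for each $f\in\mathfrak M(a)$. By the direct method there exist minimizers with zero boundary values on balls, and free minimizers on cubes. In the rest of this section the constants may also depend on $a$ and $S$.

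**Lemma 4.1.** *Let $u$ be an $(f)$-minimal solution, an $(f)$-minimizer with zero boundary values, or a free $(f)$-minimizer. Let $\Omega$ be its domain and assume that $|u|\le S$. Then, for each unit cube $P$,*
$$\int_{P\cap\Omega}(f(x,u,\nabla u)+a)\,dx\le C .$$

*Proof.* Compare $u$ with $\max\{-\phi,\min\{u,\phi\}\}$, where $\phi=\operatorname{dist}(\cdot,P)$. The two functions differ on the set $D=\{|u|>\phi\}$, which lies within distance $S$ of $P$. On $D$ the competitor is bounded by $S$ and its gradient is bounded by $1$. Hence $I^f(D,u)\le C$. On the rest of $P\cap\Omega$ we have $u=0$. Since $f+a\ge0$, the lemma follows. ∎

*Proof of Theorem 1.1.* Assertion 2 follows from Propositions 2.2 and 3.2. Let $S$ be a bound for which Assertion 2 holds and for which Theorem 1.2 holds with $M=0$. Adding $a$ to $f$, we may assume that $f\ge0$.

We prove Assertion 1. Let $u_j\in W_0^{1,p}(B_j)$ be minimizers. By Theorem 1.2 and Lemma 4.1, a subsequence converges to a function $Z$ almost everywhere and weakly in $W^{1,p}_{loc}$. We have $|Z|\le S$, and $I^f(D,Z)<\infty$ for each bounded $D$.

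Let $\Omega\subset B_\rho$ be open, and let $v\in Z+W^{1,p}_0(\Omega)$ satisfy $I^f(\Omega,v)<\infty$. Extend $v$ by $Z$. Since
$$I^f(\Omega,\min\{v,Z\})+I^f(\Omega,\max\{v,Z\})=I^f(\Omega,v)+I^f(\Omega,Z),$$
it suffices to prove $I^f(\Omega,Z)\le I^f(\Omega,v)$ when $v\le Z$ and when $v\ge Z$. By symmetry we may assume that $v\le Z$.

Put $\phi(x)=|x|-\lambda$, where $\lambda>\rho+S$ is chosen so that $\operatorname{mes}\{Z=\phi\}=0$. The set $D=\{Z>\phi\}$ is bounded and contains $B_\rho$. The function $\tilde v=v+(\phi-Z)_+$ equals $v$ on $D$ and equals $\phi$ outside $D$. For large $j$, $\min\{u_j,\tilde v\}$ is a competitor for $u_j$. Therefore
$$I^f(D\cap\{u_j>v\},u_j)\le I^f(D\cap\{u_j>v\},v)+C\operatorname{mes}\{Z\le\phi<u_j\}.$$
The last measure tends to zero. Adding $I^f(D\cap\{u_j\le v\},v)$ to both sides, we obtain
$$I^f(D,\max\{u_j,v\})\le I^f(D,v)+o(1).$$
The functions $\max\{u_j,v\}$ converge to $Z$ weakly in $W^{1,p}_{loc}$. Hence $I^f(D,Z)\le I^f(D,v)$, and $Z$ is an $(f)$-minimal solution.

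We prove Assertion 3. We may assume that $v$ is a free minimizer on $Q$, so that $|v|\le S$. Put $\phi=S+1-\operatorname{dist}(\cdot,\partial Q)$ and
$$w=\min\big\{\max\{v,\min\{Z,\phi\}\},\ \max\{Z,-\phi\}\big\}.$$
Let $\Sigma$ be the set of points of $Q$ within distance $2S+1$ of $\partial Q$. Then $w=Z$ near $\partial Q$, and $w=v$ on $Q\setminus\Sigma$. On $\Sigma$ the function $w$ coincides, together with its gradient, with one of $v,Z,\phi,-\phi$. The set $\Sigma$ is covered by $CR^{d-1}$ unit cubes, so $I^f(\Sigma,w)\le CR^{d-1}$ by Lemma 4.1. Therefore
$$I^f(Q,Z)\le I^f(Q,w)\le I^f(Q,v)+CR^{d-1}.$$
Increasing $S$, we obtain the theorem. ∎

*Proof of Theorem 1.4.* For $p=q=2$, conditions (1.2) and (1.3) read $(d-2)r\le2d$ and $r/s\le(d+1)/(d-1)$. The negative assertion is thus contained in Theorem 1.3, which is proved in Section 5.

For the positive assertion repeat the proof of Proposition 2.2 with $w=(|u|-M)_+$. As the competitor $v$ take the nearest point projection of $u$ onto the ball of radius $M+\phi$. On $D=\{\phi<w\}$ write $u=|u|\nu$. Then
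$$|\nabla u|^2=|\nabla w|^2+|u|^2|\nabla\nu|^2,\qquad|\nabla v|^2=|\nabla\phi|^2+(M+\phi)^2|\nabla\nu|^2 .$$
Hence $|\nabla u|^2-|\nabla v|^2\ge|\nabla w|^2-|\nabla\phi|^2$ on $D$. It follows that $w\in\mathcal B(A,0)$, and Section 3 gives the uniform bound.

Let $u_j$ be minimizers on $B_j$ with zero boundary values. The same comparison with $M=0$ and $\phi=\operatorname{dist}(\cdot,P)$ gives $\int_P|\nabla u_j|^2\le C$ for each unit cube $P$. A subsequence converges to a bounded function $Z$ almost everywhere and weakly in $W^{1,2}_{loc}$. For $h\in W_0^{1,2}(\Omega;R^n)$ and large $j$,
$$\int_\Omega\big(2\nabla u_j\cdot\nabla h+|\nabla h|^2+W(x,u_j+h)-W(x,u_j)\big)\,dx\ge0 .$$
Since $h\in L^r$, we can pass to the limit by weak and dominated convergence. Thus $Z$ is a minimal solution. ∎

## 5. Proof of Theorem 1.3

Fix a smooth nondecreasing function $\chi$ such that $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Fix also a continuous probability density $\varrho$ supported in $B_1$. Until the proof of Assertion 2 we assume that (1.2) holds and (1.3) fails.

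**Construction of a network.** Define $\beta$ by (2.1). Our assumptions give $0<\beta<1+r(1-1/q)-s$. Choose $\epsilon\in(0,r-s)$ such that
$$s+\beta+2\epsilon-1\le r(1-1/q).\tag{5.1}$$
For $k\ge0$ define lengths, heights and widths by
$$R_k=2^k,\qquad M_k=R_k^{1/(\beta+\epsilon)},\qquad w_k=R_kM_k^{-(s+\epsilon)/(d-1)},$$
and put $\bar w_k=\max\{w_k,w_{k+1}\}$. Since $\beta-s/(d-1)=1-s/p$, we have
$$M_k^{1-s/p}\le w_k\le R_k,\qquad w_k/R_k\to0,\qquad w_k^dM_k^s\to\infty.\tag{5.2}$$
The last relation holds because $1/p-1/s<1/d$.

Let $n\ge1$. For each dyadic subcube of $[0,R_n]^d$ of side $R_k$, $0\le k<n$, join its centre to the centre of its parent by a segment. We say that this segment has generation $k$. Add one segment of generation $n$. It has length $3R_n$, is parallel to the first axis, and joins the centre of $[0,R_n]^d$ to a point $y^*$. The resulting tree is the *network of order $n$*. The constants below do not depend on $n$.

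For a segment $T$ of generation $k$ choose a continuous function $\zeta_T:R^d\times R\to[0,1]$ such that

- $\zeta_T(x,z)=1$ if $\operatorname{dist}(x,T)\le\bar w_k$ and $M_k\le z\le2M_{k+1}$;
- $\zeta_T(x,z)=0$ unless $\operatorname{dist}(x,T)<2\bar w_k$ and $M_k/2<z<3M_{k+1}$.

Put
$$\pi_T(x,z,\xi)=\zeta_T(x,z)M_k^{s+\epsilon}\Big(1+\frac{R_k}{M_k}|\xi|\Big),\qquad\Gamma(x,z)=\chi(z)\sum_y\varrho(x-y),$$
where $y$ runs over the centres of the $R_n^d$ dyadic unit cubes. For $v\in W^{1,p}_{loc}(R^d)$ set
$$F_k(y,v)=\int\varrho(x)\,\chi\big(v(y+w_kx)/M_k\big)\,dx\in[0,1].$$

**Lemma 5.1.** *There is a constant $C_4$ such that, for each $v\in W^{1,p}_{loc}(R^d)$,*
$$\int\Gamma(x,v)\,dx\le R_n^dF_{n+1}(y^*,v)+C_4\sum_T\int\pi_T(x,v,\nabla v)\,dx .$$

*Proof.* By approximation we may assume that $v$ is smooth. Let $T$ be a segment of generation $k$ which goes from $y$ to $y'$. Let $(y(\tau),w(\tau),M(\tau))$, $0\le\tau\le1$, interpolate linearly between $(y,w_k,M_k)$ and $(y',w_{k+1},M_{k+1})$. Differentiating $\int\varrho(x)\chi\big(v(y(\tau)+w(\tau)x)/M(\tau)\big)dx$ with respect to $\tau$ and changing variables, we get
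$$|F_{k+1}(y',v)-F_k(y,v)|\le\frac C{w_k^d}\int_0^1\int_{|x-y(\tau)|\le\bar w_k}\zeta_T(x,v)\Big(1+\frac{R_k}{M_k}|\nabla v|\Big)\,dx\,d\tau .$$
A given point $x$ belongs to the inner domain of integration for a set of $\tau$ of measure at most $Cw_k/R_k$. Since $(R_k/w_k)^{d-1}=M_k^{s+\epsilon}$, it follows that
$$R_k^d\,|F_{k+1}(y',v)-F_k(y,v)|\le C_4\int\pi_T(x,v,\nabla v)\,dx .$$
Now $\int\Gamma(x,v)\,dx=\sum_yF_0(y,v)$. Join each of these points $y$ to $y^*$ along the tree and write $F_0(y,v)-F_{n+1}(y^*,v)$ as a telescoping sum. A segment of generation $k$ is used by exactly $R_k^d$ of these paths. This proves the lemma. ∎

Define
$$\bar v(x)=\max_T\,3M_{k+1}\min\{1,(3-\operatorname{dist}(x,T)/\bar w_k)_+\},$$
where $k$ is the generation of $T$. All the functions $\pi_T$ vanish along $\bar v$, and $\int\Gamma(x,\bar v)\,dx=R_n^d$. There are $(R_n/R_k)^d$ segments of generation $k$, and $(M_k/w_k)^p\le M_k^s$ by (5.2). Hence
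$$\int(\bar v^s+|\nabla\bar v|^p)\le C\sum_{k=0}^n\Big(\frac{R_n}{R_k}\Big)^dM_k^sw_k^{d-1}R_k=CR_n^d\sum_{k=0}^nM_k^{-\epsilon}\le C_5R_n^d.\tag{5.3}$$

Put $K=2C_5$ and write $KC_4\sum_T\pi_T=W_0(x,z)+W_1(x,z)|\xi|$. At a given point $(x,z)$ only a bounded number of the $\zeta_T$ differ from zero. By (5.1) and the inequality $s+\epsilon<r$,
$$0\le W_0\le C|z|^r,\qquad0\le W_1\le C|z|^{r(1-1/q)}.$$
Set $\Pi=W_0+W_1|\xi|$ if $q>p$, and $\Pi=W_0+W_1^{p/(p-1)}$ if $q=p$. By Young's inequality, in both cases
$$0\le\Pi\le C(|z|^r+|\xi|^q),\qquad|\xi|^p+\Pi\ge KC_4\sum_T\pi_T.\tag{5.4}$$

Let $g=\Pi-K\Gamma$. This function vanishes for $z\le1/2$. Let $X$ be the set of nonnegative bounded functions in $W^{1,p}(R^d)$ with compact support. Put
$$J(v)=\int\big(|\nabla v|^p+v^s+g(x,v,\nabla v)\big)\,dx,\qquad m=\inf_XJ .$$
By Lemma 5.1, (5.3) and (5.4),
$$J(v)\ge-KR_n^dF_{n+1}(y^*,v)\quad(v\in X),\qquad-\infty<m\le J(\bar v)\le-KR_n^d/2.\tag{5.5}$$

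**Lemma 5.2.** *Let $L>0$. For all large $n$ there is a unit cube $P$, at distance at most $w_{n+1}$ from $y^*$, such that each $v\in X$ with $J(v)<m+L$ satisfies $\int_Pv^s\,dx>L$.*

*Proof.* Write $w=w_{n+1}$ and $M=M_{n+1}$. Cover the ball of radius $w$ about $y^*$ by $N\le C\max\{1,w^d\}$ unit cubes which meet it. Assume that for each of these cubes $P$ there is $v_P\in X$ with $J(v_P)<m+L$ and $\int_Pv_P^s\le L$. Let $v=\min_Pv_P$.

For $v',v''\in X$ we have
$$J(\min\{v',v''\})=J(v')+J(v'')-J(\max\{v',v''\})\le J(v')+J(v'')-m .$$
Therefore $J(v)\le m+NL$. On the other hand, Chebyshev's inequality gives
$$F_{n+1}(y^*,v)\le Cw^{-d}M^{-s}NL .$$
By (5.2), this quantity and $NL/R_n^d$ both tend to zero as $n\to\infty$. For large $n$ this contradicts (5.5). ∎

**Construction of the integrand.** We define inductively translates $g_j=\Pi_j-K\Gamma_j$ of the functions $g$ of networks of orders $n_j$, together with functions $v_j\in X$. We write $J_j$ and $m_j$ for the corresponding functional and its infimum.

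Assume that this has been done for all $i<j$. Choose $H_j\ge j+d$, larger than all previous $H_i$, such that for $i<j$ the functions $\Pi_i,\Gamma_i,v_i$ vanish for $|x|\ge H_j$, $\Pi_i$ vanishes for $z\ge H_j$, and $v_i\le H_j$. Put
$$h_j(x)=\min\{H_j,(2H_j-|x|)_+\},\qquad e_j=\int(|\nabla h_j|^p+h_j^s),\qquad G_j=K\sum_{i<j}R_{n_i}^d .$$
Apply Lemma 5.2 with $L=j+e_j+G_j$ and a large $n=n_j$. Translate the network so that $P$ becomes $[0,1]^d$.

Since $\max_{k\le n}\bar w_k=o(R_n)$, the terms of $g_j$ other than the one coming from the last segment vanish within distance $R_n$ of $P$. That last term vanishes for $z\le M_n/2$. Hence, for large $n_j$,
$$\Gamma_j=0\ \text{ for }|x|\le2H_j,\qquad\Pi_j=0\ \text{ for }|x|\le2H_j,\ z\le H_j.\tag{5.6}$$
Choose $v\in X$ with $J_j(v)<m_j+1$, and set $v_j=\max\{v,h_j\}$. By (5.6), $J_j(h_j)=e_j$ and $J_j(\min\{v,h_j\})\ge0$. Thus
$$J_j(v_j)<m_j+1+e_j.\tag{5.7}$$

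Let $V(z)=z^s$ for $z\ge0$ and $V(z)=|z|^r$ for $z\le0$. Define
$$f(x,z,\xi)=|\xi|^p+V(z)+\sum_{j=1}^\infty g_j(x,z,\xi).$$
By (5.6) the sum is locally finite. At each point at most one $\Pi_j$ and at most one $\Gamma_j$ differ from zero. The functions $\Gamma_j$ are uniformly bounded. By (5.4), $f$ is a continuous element of $\mathfrak M(a)$ for some $a$. It has property (iii).

**Lemma 5.3.** *Let $u\ge0$ be an $(f)$-minimizer on a bounded open set $\Omega$ which contains the support of $v_j$. Then $\int_{[0,1]^d}u^s\,dx>j$.*

*Proof.* Put $v=\min\{u,v_j\}\in X$. Comparing $u$ with $\max\{u,v_j\}$, we get $I^f(\Omega,v)\le I^f(\Omega,v_j)$.

By (5.6) the terms $g_i$ with $i>j$ vanish along $v$ and along $v_j$. The terms with $i<j$ contribute at least $-G_j$ to $I^f(\Omega,v)$. Their contribution to $I^f(\Omega,v_j)$ is nonpositive, because $v_j\ge h_j$. Hence, by (5.7),
$$J_j(v)\le I^f(\Omega,v)+G_j\le J_j(v_j)+G_j<m_j+1+e_j+G_j .$$
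The assertion follows from Lemma 5.2. ∎

**Lemma 5.4.** *Let $u$ be an $(f)$-minimal solution. If $r>p$, or if $u$ is bounded from below, then $u\ge0$.*

*Proof.* We use the test function method (see [17]). Let $w=(-u)_+$ and $\lambda=\min\{w,1\}^l$, where $l\ge1$. Let $0\le\zeta\le1$ be a cutoff function which equals $1$ on $B_R$, is supported in $B_{2R}$ and satisfies $|\nabla\zeta|\le2/R$. Let $\kappa>p$.

For $z\le0$ we have $f=|\xi|^p+|z|^r$. Compare $u$ with $u+t\lambda w\zeta^\kappa$ and let $t\downarrow0$. Since $\nabla(\lambda w)\cdot\nabla w\ge\lambda|\nabla w|^2$, we obtain
$$\int\lambda\zeta^\kappa(p|\nabla w|^p+rw^r)\le p\kappa\int\lambda\zeta^{\kappa-1}w|\nabla w|^{p-1}|\nabla\zeta| .$$
Put $r'=r$ if $r>p$. Otherwise $w$ is bounded, and we put $r'=p+1$. In both cases $w^{r'}\le Cw^r$, and Young's inequality gives
$$\int\lambda\zeta^\kappa w^{r'}\le C_6R^{-p}\int\lambda\zeta^{\kappa-p}w^p,$$
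where the constants do not depend on $R$.

Choose $\kappa=p+p(p+l)/(r'-p)$, with $l$ so large that $\kappa>d$. The part of the right-hand side where $w^{r'-p}\ge2C_6(R\zeta)^{-p}$ is at most half of the left-hand side. On the rest of $\{\zeta>0\}$ we have $\lambda w^p\le w^{p+l}\le C(R\zeta)^{p-\kappa}$. Therefore $\int_{B_R}\lambda w^{r'}\le CR^{d-\kappa}$. Letting $R\to\infty$, we get $w=0$. ∎

*Proof of Assertion 1 of Theorem 1.3.* A minimizer with zero boundary values is nonnegative, since otherwise its positive part would have a smaller integral. Hence (i) follows from Lemma 5.3. By the same lemma, a nonnegative minimal solution would have an infinite integral over $[0,1]^d$, which is impossible. Together with Lemma 5.4 this proves (ii). ∎

*Proof of Assertion 2 of Theorem 1.3.* Now $1/p-1/r>1/d$. Put $\alpha=p/(r-p)$ and $\sigma=\alpha r=(\alpha+1)p$. Then $\sigma<d$. Let $0\le\zeta\le1$ be a smooth function which equals $1$ on $B_{1/2}$ and is supported in $B_1$. Define
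$$\bar u(x)=2\zeta(x/2)|x|^{-\alpha},\qquad Y(x)=K\zeta(x)|x|^{-\sigma}x .$$
Then $\bar u\in W_0^{1,p}(B_2)$, and $\operatorname{div}Y=K(d-\sigma)|x|^{-\sigma}$ on $B_{1/2}$. We can choose $K$, and then $a_0$, so that $\operatorname{div}Y\ge\bar u^s+|\nabla\bar u|^p-a_0$ for all $x\ne0$.

Let $N(x,z,\xi)$ be the function, affine in $\xi$, for which
$$N(x,v,\nabla v)=\operatorname{div}\big(\chi(|x|^\alpha v)Y\big).$$
It vanishes unless $z\ge|x|^{-\alpha}$. Where it does not vanish,
$$|N|\le C|x|^{-\sigma}+C|x|^{-\sigma(p-1)/p}|\xi|\le C(|z|^r+|\xi|^p).$$
Hence the function
$$f(x,z,\xi)=\max\{|z|^s+|\xi|^p-a_0,\ N(x,z,\xi)\}+\min\{1,|z-\bar u(x)|\}$$
extends continuously to $x=0$ and belongs to $\mathfrak M(a)$ for some $a$.

Let $R\ge2$ and $v\in W^{1,p}(B_R)$. The flux of $\chi(|x|^\alpha v)Y$ through $\partial B_t$ is $O(t^{d-\sigma})$ as $t\to0$. Since $f$ is bounded from below, the divergence theorem gives
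$$I^f(B_R,v)\ge\int_{B_R}\min\{1,|v-\bar u|\}\,dx,\qquad I^f(B_R,\bar u)=\int\operatorname{div}Y\,dx=0.\tag{5.8}$$
In particular, the unbounded function $\bar u$ is an $(f)$-minimizer on $B_2$.

Assume that $Z$ is an $(f)$-minimal solution with $|Z|\le S$. Put $U(R)=\int_{B_R}\min\{1,|Z-\bar u|\}\,dx$. Let $R\ge2$ and $\rho\in(R,R+1)$. Compare $Z$ with the function which equals $\bar u$ on $B_\rho$ and equals $\max\{\rho-|x|,\min\{Z,|x|-\rho\}\}$ outside $B_\rho$. Since $f\ge0$ outside $B_2$, (5.8) gives
$$U(R)\le C\operatorname{mes}\{x:\ 0<|x|-\rho<|Z(x)|\},$$
where $C$ does not depend on $R$ and $\rho$. Integrating over $\rho$, we obtain
$$U(R)\le C\big(U(R+S+1)-U(R)\big).$$
Thus $U$ either vanishes identically or grows exponentially. Since $U(R)\le\operatorname{mes}B_R$, it vanishes identically. Then $Z=\bar u$, which is unbounded. This contradiction completes the proof. ∎
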